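# Finding the Critical Set of a Gaussian Overdetermined System by Pólya's Algorithm, With and Without Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $M\times N$ standard Gaussian matrix, with $M/N$ bounded away from $1$ and $\infty$. Let $b\ne0$ be a fixed vector in which no more than $N/2$ nonzero entries have nearly the same magnitude. The exponent beyond which the $N+1$ largest $l_p$ residuals of $Ax=b$ always mark the critical equations of the Chebyshev problem is shown to have order $N^{3/2}$, and its normalized limit law is found. A rescaled modification of the $l_p$ equations is then given. With probability tending to one, it can be followed with $O(\log^3M)$ matrix factorizations until the exact Chebyshev problem reduces to a linear program with $O(\log^8M)$ unknowns and constraints.

## 1. Introduction

This paper studies the work needed to find the Chebyshev solution of a large linear system by continuation in the exponent $p$. Given an $M\times N$ matrix $A$ and $b\in R^M$, we seek the solution $x^*$ of

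$$\min_x\|Ax-b\|_\infty. \tag{C}$$

Pólya's algorithm approaches it through the solutions $x(p)$ of

$$\min_x\|Ax-b\|_p. \tag{L}$$

In the nondegenerate case $x^*$ is determined by a critical set $I$ of $N+1$ equations, so it is enough to find $I$. We say that $p$ *selects correctly* if, at $x(p)$, every critical residual is larger in magnitude than every other residual.

Early experience with this test is reported by Goldstein, Levine and Hereshoff [11]. Boggs [5] derived a differential equation for $x(p)$, divided the system by an estimate $\delta$ of the minimal residual, and integrated by Euler's method with reused factorizations. He expected small exponents to reveal $I$ in well-behaved problems, and he left the effectiveness of the rescaling unproved. His work raises two questions. How large must $p$ be? Can a rescaled continuation find $I$ with a number of factorizations that hardly grows with the size of the system?

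We answer both for Gaussian matrices. Fix $\varepsilon\in(0,1)$. The following hypotheses hold throughout.

**(H1)** The entries of $A$ are independent standard normal variables, and $(1+\varepsilon)N\le M\le N/\varepsilon$.

**(H2)** The vector $b\neq0$ is fixed, and for each $s>0$ at most $N/2$ of the $|b_i|$ lie in $[s,(1+\varepsilon)s]$.

For bounded $M/N$ and small $\varepsilon$, independent samples from any atomless distribution satisfy (H2) with probability tending to one. Some such condition is needed: if $b=(1,\dots,1)^T$ and $M=3N$, then typically $x^*=0$ and all residuals are tied.

Let $p^*$ be the supremum of the exponents $p\ge2$ that select incorrectly, with $p^*=2$ if there are none. Theorem 4.3 shows that $p^*$ has order $N^{3/2}$. After an explicit normalization its limit law is the same for every $b$ and every ratio $M/N$.

Theorem 3.7 concerns a modified continuation in which $\delta$ is one of the unknowns. With probability tending to one, it decides all but $O(\log^8M)$ equations after $O(\log^3M)$ factorizations and $O(\log^4M)$ solutions with the stored factors. The undecided equations form a small linear program whose solution is exactly $x^*$.

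The behavior of $x(p)$ for a fixed system was studied by Descloux [9], and Cominetti and San Martín [8] give the expansion of the related exponential penalty trajectory. These results do not determine when the asymptotic behavior begins in a large random system.

The bounds known to us for the number of linear systems needed to solve (C) grow like a power of the dimension. Apart from logarithms, Lee and Sidford [14] need $N^{1/2}$, and Jambulapati, Liu and Sidford [13] need $N^{1/3}\eta^{-2/3}$ for relative accuracy $\eta$; see [1] for continuation in $p$. Average-case analyses of interior-point methods [2], [12] also give powers. The method of [20] takes logarithmically many long steps, but each is a nonlinear fixed-point problem.

Several of our ingredients are known. The smoothing in Section 2 is a truncated form of one used by Chen and Mangasarian [7]. The quadratic extension in the inner iteration is used by Bubeck, Cohen, Lee and Li [6], and identification through the duality gap is standard [16]. That a residual plus a multiple of its multiplier is approximately Gaussian is familiar in regression [10], [18], where it has also been approached through the Kac–Rice formula [3], [15]. We need this fact on intervals containing only $\log^2M$ residuals, and jointly for the trajectory and its tangent. Lemma 3.2 supplies it as an inequality between densities.

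Section 2 derives the algorithm and Section 3 analyzes it. Section 4 treats the unmodified Pólya trajectory.

We put $L=\ln M$, take $M$ large, and normalize $\|b\|^2=M$. Unmarked norms are Euclidean, and scalar functions act on vectors componentwise. Positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line; $X\asymp Y$ means $cY\le X\le CY$. *With high probability* means with probability tending to one. *With overwhelming probability* means that, for each $D$, the constants can be chosen to make the failure probability at most $M^{-D}$.

## 2. Algorithms

To make the scale an unknown, write

$$\theta=1/\delta,\quad z=\theta x,\quad v=(z,\theta),\quad K=[A,-b],\quad u=Az,\quad r=Kv=u-\theta b.$$

Thus $r$ is the residual divided by $\delta$. For an even convex function $\phi$ consider

$$\min_v\ \sum_i\phi(r_i)-M\theta. \tag{2.1}$$

The optimality conditions are

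$$y=\phi'(r),\qquad A^Ty=0,\qquad b^Ty=-M, \tag{2.2}$$

and they imply $u^Ty=0$ and $r^Ty=M\theta$.

For $\phi(r)=|r|^p/p$ we recover $z/\theta=x(p)$. If $\phi$ is the indicator of $[-1,1]$, we maximize $\theta$ subject to $\|r\|_\infty\le1$, which is (C), and $y$ is the vector of multipliers. We call this the case $p=\infty$.

For $5\le p<\infty$ define

$$w_p(h)=\min\{p^3,\max\{p^{-3},e^{p(|h|-1)}\}\},\qquad R_p(h)=\int_0^h\frac{dt}{1+w_p(t)}, \tag{2.3}$$

and define $\phi_p$ by $\phi_p'(R_p(h))=h-R_p(h)$. Then $h=r+y$ and $\phi_p''(r)=w_p(h)$. With $\omega=3p^{-1}\ln p$ and $\mu=1/(1+p^3)$, integration gives

$$\begin{aligned}R_p(h)&=(1-\mu)h &&(0\le h\le1-\omega),\\ R_p(h)&=1+\mu(h-2)&&(h\ge1+\omega),\\ R_p(1+s)&=s+R_p(1-s)&&(0\le s\le1).\end{aligned} \tag{2.4}$$

For $|h-1|\le\omega$ one finds $y=-p^{-1}\ln(a_p-e^{p(r-1)})$, where $a_p=1+O(p^{-2})$. Roughly speaking, Pólya's power $|r|^p$ has been replaced by $-\ln(1-|r|^p)$. This changes little for residuals below the level $\delta$, but it holds the critical residuals very near that level.

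Put $w=w_p(h)$, $\bar w=\min(w,1/w)$ and $d=p\,\partial R_p(h)/\partial p$. Integrating over $[0,|h|]$ when $|h|\le1$, and using (2.4) otherwise, we obtain

$$\begin{gathered}|y|\le p^{-3}+\bar w/p\quad(|h|\le1),\qquad 0\le1-|r|\le p^{-3}+\bar w/p\quad(1\le|h|\le2),\\ |r|\le1+p^{-3}|y|,\qquad |d|\le Cp^{-3}(1+|h|)+\omega\bar w.\end{gathered} \tag{2.5}$$

The solution of (2.2) with $\phi=\phi_p$ is continuously differentiable in $p$. Let a dot denote $p\,d/dp$, and let $W=\operatorname{diag}(w_p(h_i))$. The differential equation of the trajectory is

$$\dot r=K\dot v,\qquad \dot y=W\dot r-d-Wd,\qquad K^T\dot y=0. \tag{2.6}$$

The algorithm increases $p$ geometrically. At each value it takes Euler steps with a frozen matrix, as in the third algorithm of [5].

1. Set $p=L^{1/2}$ and $v=0$. Factor $K^TK$ and repeat $\lceil10L^4\rceil$ times
$$v\leftarrow v-p^{-3}(K^TK)^{-1}\big(K^T\phi_p'(Kv)-Me_{N+1}\big).$$
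Set $\bar h=Kv+\phi_p'(Kv)$.

2. Replace $p$ by $\min\{pe^{1/L^2},M/L^2\}$. Put $E=\operatorname{diag}(w_p(\bar h_i))$ and factor $K^TEK$. Let $\psi_i$ equal $\phi_p'$ on the largest interval containing $R_p(\bar h_i)$ on which $E_{ii}/2\le\phi_p''\le2E_{ii}$, and continue it along its tangents outside. Repeat $\lceil40L\rceil$ times
$$v\leftarrow v-\tfrac12(K^TEK)^{-1}\big(K^T\psi(Kv)-Me_{N+1}\big).$$
Set $\bar h=Kv+\psi(Kv)$.

3. If $p<M/L^2$, return to step 2.

4. Let $I_+=\{i:|\bar h_i|>1+L^8/M\}$ and $I_0=\{i:\big||\bar h_i|-1\big|\le L^8/M\}$. Discard the other equations and solve
$$\max\theta\quad\text{subject to}\quad r_i=\operatorname{sgn}\bar h_i\ \ (i\in I_+),\qquad|r_i|\le1\ \ (i\in I_0). \tag{2.7}$$
Return $z/\theta$.

## 3. Convergence Analysis

In this section $\phi=\phi_p$. We begin with bounds that hold along the whole trajectory.

**LEMMA 3.1.** *Outside an event of probability $e^{-cM}$, all singular values of $K$ are $\asymp\sqrt M$, and for $L^{1/2}\le p\le\infty$ every solution of (2.2) satisfies*

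$$\theta\asymp1,\qquad\|z\|\asymp1,\qquad\|y\|\asymp\sqrt M,\qquad\|r\|\le C\sqrt M.$$

*Moreover, at least $N/8$ indices have both $|u_i|\ge c$ and $|y_i|\ge c$.*

*Proof.* By rotation invariance we may give $b$ a random direction when estimating singular values. The first assertion is then the standard Gaussian estimate [19, Corollary 5.35].

Let $k=\lfloor3N/4\rfloor$. The unit vectors with at most $k$ nonzero entries have an $\eta$-net of size $2^M(3/\eta)^k$. Each net point $a$ satisfies $\Pr(\|A^Ta\|\le C\eta\sqrt M)\le(C'\eta)^N$. Taking $\eta$ small, we conclude that $\|A^Ta\|\ge c\sqrt M\|a\|$ for all vectors with at most $k$ nonzero entries.

Let $S$ index the $k$ largest entries of $|y|$. Since $A^Ty=0$, we get $\|y_S\|\le C\|y_{S^c}\|$. Since $b^Ty=-M$, we have $\|y\|\ge\sqrt M$. Hence $|y_i|\ge c\|y\|/\sqrt M\ge c$ on $S$, and (2.5) gives $|r_i|\ge1-2/p$ there. All products $r_iy_i$ are nonnegative, so

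$$c\sqrt M\|y\|\le r^Ty=M\theta\le C\sqrt M\|r\|\le CM+Cp^{-3}\sqrt M\|y\|.$$

This proves the bounds on $y$, $\theta$ and $r$, and the upper bound on $\|z\|$.

All but $N/16$ indices of $S$ have $|y_i|\le C$, and therefore $|r_i|=1+o(1)$. By (H2), at most $N/2$ indices have $\theta|b_i|$ within a factor $(1+\varepsilon)^{1/2}$ of one. At the remaining indices $|u_i|=|r_i+\theta b_i|\ge c$. It follows that $\|z\|\ge\|u\|/\|A\|\ge c$. Q.E.D.

The next lemma is our main tool. It will be applied once to the trajectory and once to its tangent.

**LEMMA 3.2.** *Let $G$ be a standard Gaussian map from $R^n$ into a Euclidean space $V$ of dimension $m$, where $2\le n<m\le M$. Let $e\in V$ be a unit vector and $C_0$ a constant. Suppose that $F\in C^2(V)$ is strongly convex on $e^\perp$, that $\|\nabla^2F\|\le M^{C_0}$, and that $F(a+te)=F(a)-\sigma t$ with $\sigma\ge M^{-C_0}$. Let $z$ minimize $F(Gz)$, and put*

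$$\rho=\|z\|,\quad u=Gz,\quad y=\nabla F(u),\quad H=\nabla^2F(u),\quad\chi=\rho R/\|y\|,$$

*where $R$ is the length of an independent standard normal vector in $R^n$. Let $\Omega$ be the event $\rho+\|y\|\le M^{C_0}$.*

(a) *Given $(z,u)$, let $P_0$ be the law under which $G|_{z^\perp}$ is a standard Gaussian map into $y^\perp$. Every event $B$ has conditional probability at most $nP_0(B)^{1/2}$.*

(b) *We can write $u+\chi y=\rho(\xi+\nu e)$ so that, for every Borel set $B\subset V$,*

$$\Pr(\Omega,\ \xi\in B)\le M^C\gamma(B)+e^{-M},$$

*where $\gamma$ is standard Gaussian measure. With overwhelming probability, either $\Omega$ fails or, with $\tau=\chi H(1+\chi H)^{-1}$,*

$$|\nu|\le C\sqrt L,\qquad|\operatorname{tr}\tau-n|\le C\Big(L+\sqrt{L\operatorname{tr}(\tau-\tau^2)}\Big). \tag{3.1}$$

*Proof.* Let $^\circ$ denote projection on $e^\perp$, and write $G=G^\circ+eg^T$. The optimality condition $G^Ty=0$ reads $g=G^{\circ T}y^\circ/\sigma$. For almost every $G^\circ$ this defines a diffeomorphism $z\mapsto g$ with Jacobian $\sigma^{-n}\det(G^THG)$. The density of $(G^\circ,z)$ is therefore this Jacobian times the Gaussian density of the resulting $G$.

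Choose coordinates in which $z=\rho e_1$. The first column of $G$ is $u/\rho$, and $u^\circ$ determines $y$ and $u$. Each other column ranges over $y^\perp$, and projection from $y^\perp$ to $e^\perp$ multiplies volume by $\sigma/\|y\|$. Thus the conditional law of these columns is $P_0$ reweighted by $\det(G^THG)$. With $E_0$ denoting expectation under $P_0$, the density of $(z,u^\circ)$ is

$$(2\pi)^{-(m+n-1)/2}\sigma^{-1}\|y\|^{1-n}\rho^{1-m}e^{-\|u\|^2/2\rho^2}\,E_0\det(G^THG). \tag{3.2}$$

To prove (a), eliminate the first column by a Schur complement and diagonalize the resulting semidefinite form on $y^\perp$. By the Cauchy–Binet formula, the determinant is a nonnegative combination of squared Gaussian determinants of order $n-1$. Each square is a product of independent chi-square variables with $1,\dots,n-1$ degrees of freedom. Its $L^2$ norm is thus $\sqrt{n(n+1)/2}\le n$ times its mean. The inequalities of Minkowski and Schwarz give (a).

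For (b), let $s_n(H)$ be the $n$th elementary symmetric function of the eigenvalues of $H$. Under $P_0$, the exterior product of the columns of $G$ has second moment matrix at most $(n-1)!\,\|u/\rho\|^2$ times the identity. Hence

$$E_0\det(G^THG)\le(n-1)!\,\|u/\rho\|^2s_n(H).$$

The density of $R$ is $a_nR^{n-1}e^{-R^2/2}$, where $a_n=2^{1-n/2}/\Gamma(n/2)$. The duplication formula gives $a_n^2(n-1)!\le\sqrt n$. Put $\zeta=(u+\chi y)/\rho=\zeta^\circ+\zeta_0e$. Since $u\perp y$, we have $\|\zeta\|^2=\|u/\rho\|^2+R^2$. Passing to polar coordinates in (3.2), we bound the density of $(\rho,u^\circ,R)$ by

$$\sqrt n\,\sigma^{-1}\|u/\rho\|^2\chi^{n-1}s_n(H)\,\rho^{1-m}e^{-\zeta_0^2/2}\varphi(\zeta^\circ),$$

where $\varphi$ is the standard normal density on $e^\perp$.

Now replace $R$ by $\chi$, and then $u^\circ$ by $\zeta^\circ$. The second substitution is injective by convexity and has Jacobian $\rho^{1-m}\det(1+\chi H)$. The density of $(\ln\rho,\ln\chi,\zeta^\circ)$ is therefore at most

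$$\sqrt n\,\frac{\|y\|}{\sigma}\,\frac{\|u\|^2}{\rho^2}\;Q\,e^{-\zeta_0^2/2}\varphi(\zeta^\circ),\qquad Q=\frac{s_n(\chi H)}{\det(1+\chi H)}\le1. \tag{3.3}$$

Except with probability $e^{-M}$, we have $\|G\|\le M$, $e^{-M}\le R\le M$ and $\rho\ge e^{-M}$. For the last condition, note that given $G^\circ$, the inequality $\rho<e^{-M}$ confines $g$ to a ball of radius $M^Ce^{-M}$. On the rest of $\Omega$, the factors preceding $Q$ in (3.3) are at most $M^C$, and $|\ln\rho|,|\ln\chi|\le3M$.

Take $\xi=\zeta^\circ+\xi_0e$, with $\xi_0$ an independent standard normal variable. Integrating (3.3) proves the first assertion of (b). It also shows that, with overwhelming probability, $Qe^{-\zeta_0^2/2}\ge M^{-C}$ or $\Omega$ fails. Finally, $Q$ is the probability that independent Bernoulli variables whose means are the eigenvalues of $\tau$ have sum $n$. Bernstein's inequality gives (3.1). Q.E.D.

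For the weights $w_i$ at a given exponent, define

$$\mathcal N(s)=\sum_i\frac{sw_i}{1+sw_i},\qquad\mathcal V(s)=s\mathcal N'(s)=\sum_i\frac{sw_i}{(1+sw_i)^2}.$$

**LEMMA 3.3.** *Fix $p\in[L^{1/2},M/L^2]$. The following hold with overwhelming probability.*

(a) *$|b_i|\le C(\sqrt L+|h_i|)$ for all $i$.*

(b) *Every interval in $[-2,2]$ of length $l\ge L^2/M$ contains at most $CMl$ of the $h_i$, and at least $cMl$ of those with $|b_i|\le2$.*

(c) *Some $\chi\asymp1$ satisfies*

$$|\mathcal N(\chi)-N|\le C\big(L+\sqrt{L\mathcal V(\chi)}\big). \tag{3.4}$$

*Proof.* Apply Lemma 3.2 with $G=A$, $e=b/\sqrt M$, $\sigma=\sqrt M$ and

$$F(a)=\min_\theta\Big(\sum_i\phi_p(a_i-\theta b_i)-M\theta\Big).$$

Lemma 3.1 gives $\Omega$, $\rho\asymp1$ and $\chi\asymp1$. The Hessian of $F$ differs from $W$ by a matrix of rank one, so (c) follows from (3.1) and interlacing. We also obtain

$$r+\chi y=\rho\xi-\vartheta b,\qquad\vartheta=\theta+O(\sqrt{L/M}).$$

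Since $\|\xi\|_\infty\le C\sqrt L$ with overwhelming probability, (a) follows.

The map $h\mapsto r+\chi y$ is increasing, with slope between $\min(1,\chi)$ and $\max(1,\chi)$. So it suffices to count the numbers $\rho\xi_i-\vartheta b_i$ in bounded intervals. For exactly Gaussian $\xi$, and fixed $\rho$, $\vartheta$ and interval, Chernoff's inequality gives the required counts except with probability $e^{-cL^2}$. A grid of mesh $M^{-3}$ makes this uniform in $\rho$, $\vartheta$ and the interval. Lemma 3.2(b) transfers the uniform statement to our $\xi$. Q.E.D.

We can now bound the speed of every component of the trajectory.

**THEOREM 3.4.** *Assume* (H1) *and* (H2), *and fix $p\in[L^{1/2},M/L^2]$. With overwhelming probability,*

$$|\dot h_i|\le CL^{3/2}(1+|h_i|)/p,\qquad i=1,\dots,M. \tag{3.5}$$

*Proof.* We first obtain a mean square bound. By (2.6), $\dot r\perp\dot y$. Lemma 3.3(b), applied to intervals of length $1/p$, gives $\sum\bar w_i\le CM/p$. Hence, by (2.5),

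$$\|W^{1/2}\dot r\|^2+\|W^{-1/2}\dot y\|^2=\sum_i\frac{(1+w_i)^2}{w_i}d_i^2\le CML^2/p^3. \tag{3.6}$$

We also have $\|W^{-1/2}y\|\le C\sqrt M/p$, because $y_i^2/w_i\le C/p^2$ when $|h_i|\le1+\omega$, and $w_i=p^3$ otherwise. Since $M\dot\theta=y^T\dot r$, it follows that $|\dot\theta|\le CL/p$.

Next we find a Gaussian representation of the tangent. Condition on $(z,u)$, which fixes $r$, $y$, $W$ and $d$. Let $G=A|_{z^\perp}$ and $e=u/\|u\|$. For $a\in y^\perp$ put

$$F(a)=\min_{\alpha,\vartheta}q(a+\alpha u-\vartheta b)-M^{-10}e^Ta,\qquad q(f)=\tfrac12f^TWf-f^T(d+Wd).$$

Without the last term in $F$, minimizing $F(Gt)$ over $t\in z^\perp$ is equivalent to (2.6). That term changes $\dot r$ and $\dot y$ by at most $Cp^6M^{-10}\le M^{-4}$. It preserves the first two equations of (2.6) and the relations $u^T\dot y=b^T\dot y=0$. We may therefore use the dotted letters for the perturbed solution, for which the bounds above remain valid.

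Under $P_0$, Lemma 3.2 applies to $F$ and $G$ with $n=N-1$ and $V=y^\perp$. Strong convexity on $e^\perp$ holds because $y^\perp\cap\operatorname{span}(u,b)$ is spanned by $u$. By part (a) of that lemma, used for the problem of Lemma 3.3, conclusions that hold with overwhelming probability under $P_0$ also do so under the true law. The event $\Omega$ follows from (3.6) and Lemma 3.1. We obtain scalars $\alpha,\gamma$, $\beta\ge0$, $\chi'>0$ and a vector $\xi'$ such that

$$\ell:=\dot r+\chi'\dot y=\beta\xi'+\alpha u+\gamma y-\dot\theta b. \tag{3.7}$$

By interlacing, $\chi'$ also satisfies (3.4).

Let $J=\{i:\big||h_i|-1\big|\le1/p,\ |b_i|\le2\}$. Then $|J|\ge cM/p\ge cL^2$, and $w_i\asymp1$ on $J$. We claim that $\chi'\asymp1$. Since $|s\mathcal V'(s)|\le\mathcal V(s)$, the inequality $|\ln(\chi'/\chi)|\ge1$ would give

$$|\mathcal N(\chi')-\mathcal N(\chi)|\ge\tfrac12\max\{\mathcal V(\chi),\mathcal V(\chi')\}.$$

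By (3.4), this maximum would then be at most $CL$. But $\mathcal V(\chi)\ge c|J|\ge cL^2$, and the claim follows.

Put $\tau=\operatorname{diag}\big(\chi'w_i/(1+\chi'w_i)\big)$. With overwhelming probability,

$$\|\xi'\|_\infty\le C\sqrt L,\qquad\|\xi'_J\|^2\ge|J|/2,\qquad|u^T\tau\xi'|+|r^T\tau\xi'|\le C\sqrt{ML}. \tag{3.8}$$

Indeed, these hold for a standard Gaussian vector, the last uniformly in $\chi'\in[1/M,M]$ by a grid argument, and Lemma 3.2(b) applies.

It remains to bound the scalars. From (2.6) and (3.7),

$$\dot r=(1-\tau)\ell+\tilde d,\qquad\chi'\dot y=\tau\ell-\tilde d,\qquad|\tilde d_i|\le C|d_i|. \tag{3.9}$$

The relations $u^T\dot y=r^T\dot y=0$ form a linear system for $(\alpha,\gamma)$ with matrix

$$\begin{pmatrix}u^T\tau u&u^T\tau y\\ r^T\tau u&r^T\tau y\end{pmatrix}.$$

The entries are $O(M)$, and $u^T\tau u\ge cM$ by the last assertion of Lemma 3.1. Since $\|(1-\tau)y\|\le C\|W^{-1/2}y\|$, the second column is $(0,M\theta)^T+O(M/p)$. The inverse matrix is therefore $O(1/M)$. Using (3.6) and (3.8) on the right-hand side, we get

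$$|\alpha|+|\gamma|\le C\big(L/p+\beta\sqrt{L/M}\big).$$

On $J$, the entries of $u$, $y$ and $b$ are bounded, and (3.6) gives $\|\ell_J\|\le C\sqrt{|J|}\,L/p$. Restricting (3.7) to $J$ yields $\beta\le C(L/p+\beta\sqrt{L/M})$. Hence $\beta+|\alpha|+|\gamma|\le CL/p$.

Finally, $|u_i|+|y_i|+|b_i|\le C(\sqrt L+|h_i|)$ by Lemma 3.3(a). Substitution in (3.7) and (3.9) proves (3.5). Q.E.D.

To justify step 4 we need the distribution of the Chebyshev solution. In the next two lemmas, unstarred letters refer to $p=\infty$. We put $\rho=\|z\|$ and $s_j=1-|r_j|$, and write $\mathbf 1$ for a vector of ones.

**LEMMA 3.5.** *Outside an event of probability $e^{-cM}$, the solution is unique, $z\ne0$, the set $I=\{i:|r_i|=1\}$ has $N+1$ elements, and $y$ has support $I$. Condition on $(I,r_I,z,\theta)$ with $z\neq0$, and change the signs of equations so that $r_I=\mathbf1$. Then:*

(a) *The direction of $y_I$ is that of a vector $\lambda$ with density proportional to $(\mathbf1^T\lambda)e^{-\|\lambda\|^2/2}$ on the cone $\{\lambda\ge0,\ u_I^T\lambda=0\}$.*

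(b) *Given $y$ as well, the restriction of $A_I$ to $z^\perp$ is $u_Ig^T/\|u_I\|+US^{1/2}$. Here $g$ is standard normal, $U$ is a uniformly random isometry onto $\{u_I,y_I\}^\perp$, and $S$ is a Wishart matrix of order $N-1$ with $N+1$ degrees of freedom. These three are independent.*

(c) *The rows $j\notin I$ are independent of $A_I$ and of each other. The residual $r_j$ has density $f_j(t)$ proportional to $\exp(-(t+\theta b_j)^2/2\rho^2)$ on $(-1,1)$. The component $g_j$ of the row in $z^\perp$ is standard normal and independent of $r_j$.*

*Proof.* Almost surely every $N$ rows of $A$ are independent, so $y$ has at least $N+1$ nonzero entries. Consider any $N+1$ equations $r_i=\pm1$. If the corresponding $b_i$ all vanish, they almost surely have no solution. Otherwise they almost surely have exactly one, at which no further constraint is active unless $z=0$. Lemma 3.1 excludes $z=0$, and the first assertion follows.

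Fix $I$ and the signs. Apply the Kac–Rice formula [4, Chapter 6] to the field $A_Iz-\theta b_I-\mathbf1$. Given its zero $(z,\theta)$, the matrix $A_I$ has the Gaussian law conditioned on $A_Iz=u_I$, reweighted by $|\det K_I|$.

Write its restriction to $z^\perp$ as $u_Ig^T/\|u_I\|+G'$, where $G'$ has $N-1$ columns in the $N$-dimensional space $u_I^\perp$. Let $G'=US^{1/2}$, and let $\hat y$ be a unit normal to its range in $u_I^\perp$. Before reweighting, $U$ is uniform and independent of $S$, which has $N$ degrees of freedom. Since $\theta b_I=u_I-\mathbf1$,

$$|\det K_I|=\frac{\|u_I\|}{\rho\theta}\,(\det S)^{1/2}\,|\mathbf1^T\hat y|.$$

The factor $(\det S)^{1/2}$ adds one degree of freedom. For $\theta>0$, optimality says precisely that $\pm\hat y>0$ and that $|r_j|<1$ for $j\notin I$. This proves (a)–(c). Q.E.D.

We realize $\lambda$ by giving $y_I$ an independent random length. By Lemma 3.1, $y_I$ is then a multiple of $\lambda$ by a factor $\asymp1$, except with probability $e^{-cM}$. The same lemma gives $\sum_Iy_i|u_i|\ge cM$, while $\sum_Iy_iu_i=0$. We may thus restrict the conditioning to values for which

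$$\theta\asymp\rho\asymp1,\qquad\|u_I^+\|\asymp\|u_I^-\|\asymp\sqrt M, \tag{3.10}$$

where $u_I^\pm$ are the positive and negative parts of $u_I$.

**LEMMA 3.6.** *Under this conditioning, for every $t>0$,*

$$E\,\#\{i\in I:\lambda_i<t\}\le CMt,\qquad E\,\#\{j\notin I:s_j<t\}\le CMt.$$

*Proof.* The logarithmic derivative of $f_j$ is at most $C(1+|b_j|)$ in magnitude. Consequently

$$f_j\le C(1+|b_j|),\qquad|f_j'|\le C(1+|b_j|)^2. \tag{3.11}$$

Since $\sum|b_j|\le M$, the second assertion follows.

For the first, assume $t\le1$. If $u_i\ge0$, let $a=e_i+u_iu_I^-/\|u_I^-\|^2$; otherwise let $a=e_i+|u_i|u_I^+/\|u_I^+\|^2$. Then $a\ge0$, $u_I^Ta=0$ and $\|a\|\le C$. Translation by $ta$ maps the cone into its part where $\lambda_i\ge t$, and it increases $\mathbf1^T\lambda$. Therefore

$$\Pr(\lambda_i\ge t)\ge E\exp\big(-ta^T\lambda-t^2\|a\|^2/2\big)\ge1-t\big(E\lambda_i+C|u_i|+C\big).$$

Sum over $i$, using $E\|\lambda\|^2=N+1$. Q.E.D.

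**THEOREM 3.7.** *Assume* (H1) *and* (H2). *Steps 1–3 of the algorithm use $O(L^3)$ factorizations of matrices $K^TEK$, with $E$ positive diagonal, and $O(L^4)$ solutions with the factors. With probability $1-O(1/L)$, the program (2.7) has a unique solution, and this solution gives $x^*$ exactly. On the same event, elimination of the equalities in (2.7) leaves $O(L^8)$ unknowns and inequalities.*

*Proof.* The operation counts are immediate.

On the event of Lemma 3.1, the equality in (3.6) gives $\|\dot h\|\le CM^2$ throughout the range of $p$. By Theorem 3.4, Fubini's theorem and Markov's inequality, the values of $\ln p$ at which (3.5) fails have measure at most $M^{-8}$, except with probability $1/M$. Integrating, we see that between consecutive exponents each $h_i$ changes by at most $CL^{-1/2}(1+|h_i|)/p$.

We show by induction that $\|\bar h-h\|$ and $\|Kv-r\|$ are at most $M^{-4}$ after each stage. In step 1 the iteration contracts by $1-p^{-6}=1-L^{-3}$ in the norm $\|Kv\|$, which is enough.

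In step 2, note that $\ln w_p$ has Lipschitz constant $p$ and is constant on $|h|\ge2$. Thus $w_p$ varies by a factor less than two between the old $\bar h_i$ and the new $h_i$. The exact solution for the new exponent is therefore a fixed point of the iteration. Since $E_{ii}/2\le\psi_i'\le2E_{ii}$ everywhere, the iteration contracts by $3/4$ in the norm $\|E^{1/2}Kv\|$. Both errors are then at most $Cp^6\sqrt M(3/4)^{40L}\le M^{-4}$.

Now let $p=M/L^2$, and let stars denote the Chebyshev solution. Since $(r-r^*)^T(y-y^*)=0$,

$$\sum_{i\in I}|y_i^*|(1-r_i^*r_i)+\sum_{j}(|y_j|-r_j^*y_j)=\sum_j|y_j|(1-|r_j|). \tag{3.12}$$

On the right, terms with $|h_j|>2$ are negative. By (2.5), each other term is at most

$$(p^{-3}+\bar w_j/p)\big(\big||h_j|-1\big|+2/p\big).$$

Lemma 3.3(b) bounds their sum by $CM/p^3$. On the left, the second sum has nonnegative terms, and the negative terms of the first have total magnitude at most $p^{-3}\|y^*\|\|y\|\le CM/p^3$. Hence every term on the left is at most $CM/p^3=CL^6/M^2$.

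By Lemma 3.6, except with probability $O(1/L)$, all critical multipliers $|y_i^*|$ and all noncritical slacks $1-|r_j^*|$ exceed $1/(ML)$.

If $j\in I_+$, then $|y_j|\ge L^8/(3M)$. So $1-r_j^*\operatorname{sgn}\bar h_j\le C/(ML^2)$, which forces $r_j^*=\operatorname{sgn}\bar h_j$. If equation $i$ is discarded, then $1-|r_i|\ge L^8/(2M)$. So $|y_i^*|\le C/(ML^2)$, which forces $i\notin I$.

Thus $I_+\subset I\subset I_+\cup I_0$, and $v^*$ is feasible for (2.7). Every feasible point satisfies $M\theta=y^{*T}r\le\|y^*\|_1=M\theta^*$, with equality only if $r_I=r_I^*$, that is, $v=v^*$.

Finally, Lemma 3.3(b) gives $|I_0|\le CL^8$. The equalities in (2.7) are independent and leave $N+1-|I_+|\le|I_0|$ unknowns. Q.E.D.

## 4. Selection by Pólya's Algorithm

We return to problem (L), keeping the notation and sign convention of Lemma 3.5. Letters without an argument again refer to the Chebyshev solution.

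Let $T=K_{I^c}K_I^{-1}$. This matrix converts a change in the critical residuals into the change in the others. For $a\in R^I$ put

$$\vartheta=\frac{y_I^Ta}{M},\qquad\tilde a=a+\vartheta b_I,\qquad t=S^{-1/2}U^T\tilde a,\qquad\alpha=\frac{u_I^T\tilde a}{\|u_I\|^2}-\frac{g^Tt}{\|u_I\|}.$$

Then $\tilde a\perp y_I$ and $K_I(\alpha z+t,\vartheta)=a$, so

$$(Ta)_j=\alpha u_j-\vartheta b_j+g_j^Tt. \tag{4.1}$$

We use the following property of the Wishart matrix in Lemma 3.5 [17, Theorem 3.2.12]. For any nonzero vector $f$ independent of $S$, the ratio $\|f\|/\|S^{-1/2}f\|$ is independent of $f$ and distributed as the length of a standard normal vector in $R^3$. In particular, $E\operatorname{tr}S^{-1}=N-1$.

Take $a=\ln y_I$, and let $\Gamma=\|U^T\tilde a\|$. This is the distance from $\tilde a$ to the line spanned by $u_I$. Define

$$\Lambda=\sum_{j\notin I}\big(f_j(1)+f_j(-1)\big),\qquad\kappa=\frac{\Lambda\Gamma}{\sqrt{2\pi}\,N^{3/2}}. \tag{4.2}$$

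**LEMMA 4.1.** *The variables $\kappa$, $1/\kappa$ and $\|\ln y_I\|/\sqrt M$ are bounded in probability. With high probability, $\Lambda\asymp M$, $\sum_I1/y_i\le ML^2$, and the set*

$$J=\{i\in I:\ |u_i|\le C,\ y_i\le CM^{-0.9}\}$$

*has at least $cM^{0.1}$ elements.*

*Proof.* The assertions about $\ln y_I$ and $\sum1/y_i$ follow from Lemma 3.6 and $\|y\|\le C\sqrt M$. By (3.11), $\Lambda\le CM$. At least $cM$ noncritical indices have $|b_j|\le C$, so $\Lambda\ge cM$. Also $\Gamma\le C\|\ln y_I\|$. It remains to bound $|J|$ and $\Gamma$ below.

Choose $cM$ disjoint triples of critical indices on which $|u_i|\le C$. For each triple choose a unit vector $k$, supported on it and orthogonal to $\mathbf1$ and $u_I$. Condition on the component of $\lambda$ orthogonal to all these vectors. By Lemma 3.5(a), the coordinates $k^T\lambda$ are then independent standard normal variables, each restricted to an interval. At each endpoint one entry of the triple vanishes.

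The sums of $\lambda$ over the triples are fixed by the conditioning, and with high probability at least half of them are at most $C$. For these triples the density of $k^T\lambda$ is within constant factors of the uniform density on its interval. Each such triple therefore contains an entry below $M^{-0.9}$ with probability at least $cM^{-0.9}$. This gives the bound on $|J|$.

Suppose one of these intervals has length $l$. Two different entries vanish at its endpoints. One of them has $|k_i|\ge1/\sqrt6$, and it satisfies $\lambda_i\le|k_i|l$ throughout. The derivative of $k^T\ln\lambda$ along the interval is thus

$$\sum_ik_i^2/\lambda_i\ge1/(\sqrt6\,l).$$

Hence $|k^T\ln\lambda|\ge c$ with probability at least $1/2$, independently for these triples. Since $\tilde a-\ln\lambda\in\operatorname{span}(\mathbf1,u_I)$, we get $\Gamma^2\ge\sum_k(k^T\ln\lambda)^2\ge cM$ with high probability. Q.E.D.

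**LEMMA 4.2.** *With high probability, all $|T_{ji}|\le L^2$, and each row of $T$ has both an entry above $1/L$ and an entry below $-1/L$ among the columns in $J$.*

*Proof.* Rewrite (4.1) as

$$(Ta)_j=\frac{u_j\,u_I^T\tilde a}{\|u_I\|^2}-\vartheta b_j+k_j^T\tilde a,\qquad k_j=US^{-1/2}\Big(g_j-\frac{u_j}{\|u_I\|}g\Big).$$

Given $u_j$, the vector in parentheses is isotropic normal with variance $\asymp1$. With high probability $\operatorname{tr}S^{-1}\le ML$. Gaussian tail bounds and the Wishart property then give $cM/L\le\|k_j\|^2\le CML^2$ for all $j$. The direction of $k_j$ is uniform in $\{u_I,y_I\}^\perp$.

For $a=e_i$ we have $|\vartheta|\le C/\sqrt M$ and $\|\tilde a\|\le C$. The first two terms are then $O(1)$, and the third is $O(\|k_j\|\sqrt{L/M})$ with overwhelming probability. This proves the upper bound.

For $i\in J$ the formula gives $T_{ji}=(k_j)_i+O(M^{-1/2})$. Realize the direction of $k_j$ by projecting a standard normal vector $\xi\in R^I$ onto $\{u_I,y_I\}^\perp$. With overwhelming probability the projection changes the entries in $J$ by $O(\sqrt{L/M})$, and some of these entries exceed $1$ while others are below $-1$. The corresponding entries of $T$ have magnitude at least $c/\sqrt L$. Q.E.D.

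**THEOREM 4.3.** *Assume* (H1) *and* (H2). *Then $p^*/N^{3/2}$ and its reciprocal are bounded in probability as $N\to\infty$. More precisely, with $\kappa$ as in (4.2), for every $s>0$,*

$$\lim_{N\to\infty}\Pr\big(p^*\le s\kappa N^{3/2}\big)=\sqrt{\frac2\pi}\int_0^\infty t^2\exp\Big(-\frac{t^2}2-\frac1{st}\Big)\,dt. \tag{4.3}$$

*Proof.* For $j\notin I$ let $\eta_j=(\operatorname{sgn}r_j)(T\ln y_I)_j$, and put $q^*=\max_j\eta_j/s_j$. We first find the law of $q^*$ and then show that $p^*/q^*\to1$ in probability.

Condition on $A_I$ as well. Let $\beta=\|t\|$ for $a=\ln y_I$. By the Wishart property, $\beta=\Gamma/Z$, where $Z$ is distributed as the length of a standard normal vector in $R^3$. By Lemma 4.1, $\beta/\sqrt M$ and its reciprocal are bounded in probability, and so are $\alpha$ and $\vartheta$. Thus, with high probability, (4.1) gives

$$|\eta_j-\beta\xi_j|\le L(1+|b_j|),$$

where the $\xi_j$ are independent standard normal variables, independent of the $r_j$.

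Fix $x>0$ and put $q=\Lambda\beta/(\sqrt{2\pi}\,x)$. The events $\{\eta_j>qs_j\}$ are conditionally independent. The density of $s_j$ at zero is $f_j(1)+f_j(-1)$, and $E\max(\xi_j,0)=1/\sqrt{2\pi}$. Using (3.11) and $\sum(1+|b_j|)^2\le4M$, we find

$$\sum_{j\notin I}\Pr(\eta_j>qs_j)=x+O\Big(\frac{ML}q+\frac{M\beta^2}{q^2}\Big)=x+o(1).$$

The individual probabilities tend to zero uniformly. The positive numbers among $\Lambda\beta s_j/(\sqrt{2\pi}\,\eta_j)$ therefore converge, conditionally, to a Poisson process of rate one. It follows that $q^*/(\kappa N^{3/2})$ converges in law to $1/(ZX)$, where $X$ is exponential with mean one and independent of $Z$. This is the law in (4.3).

Now let $q=p-1$, and let $r(p),y(p)$ solve (2.2) with $\phi(r)=|r|^p/p$. These depend continuously on $p$ and satisfy

$$|y(p)|=|r(p)|^q,\qquad r_{I^c}(p)=Tr_I(p),\qquad y_I(p)=y_I-T^Ty_{I^c}(p). \tag{4.4}$$

For a fixed system with unique solution, $x(p)\to x^*$. So $\|y_{I^c}(p)\|=o(\|y_I(p)\|)$, and (4.4) shows that $y(p)\to y$.

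Fix $0<\epsilon<1/4$. We work on the event, of high probability, on which Lemmas 4.1 and 4.2 hold, $q^*\ge M^{3/2}/L$, and all $y_i$ ($i\in I$) and $s_j$ ($j\notin I$) exceed $1/(ML)$. Consider the conditions

$$M^{-3}\le y_i(p)\le M^3\quad(i\in I),\qquad\sum_{i\in I}\big|\ln(y_i(p)/y_i)\big|\le M^{0.3}. \tag{4.5}$$

They hold strictly for all large $p$.

Suppose that (4.5) holds at some $q\ge(1-\epsilon)q^*$. Then $q(r_i(p)-1)=\ln y_i(p)+O(L^2/q)$ on $I$. By (4.4) and Lemma 4.2, each noncritical residual differs from $r_j$ by $o(1)$, and

$$q\big(|r_j(p)|-1\big)=\eta_j-qs_j+O(M^{0.31})\qquad\text{if }|r_j|\ge\tfrac12. \tag{4.6}$$

Since $q^*s_j\ge M^{1/2}/L^2$, we conclude that

$$\eta_j/s_j\le q-\epsilon q^*\quad\text{implies}\quad|y_j(p)|\le\exp(-M^{0.3}). \tag{4.7}$$

For $|r_j|<1/2$ this conclusion is immediate.

If $q\ge(1+\epsilon)q^*$, then (4.7) applies to every $j\notin I$. By (4.4), $y_I(p)-y_I$ is smaller than any power of $1/M$. Hence (4.5) holds strictly and $p$ selects correctly. Decreasing $q$ from infinity, we see by continuity that this persists on all of $q\ge(1+\epsilon)q^*$. Thus $p^*\le1+(1+\epsilon)q^*$.

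For the lower bound, let $j_0$ attain $q^*$, and assume that all other ratios $\eta_j/s_j$ are at most $(1-2\epsilon)q^*$. By the Poisson limit this has probability $1-2\epsilon+o(1)$. Suppose that every $q\ge(1-\epsilon)q^*$ selects correctly.

As long as (4.5) holds in this range, (4.7) applies to all $j\ne j_0$. With $\nu=y_{j_0}(p)$, we then have

$$y_i(p)=y_i-\nu T_{j_0i}+O(M^{-10}),\qquad i\in I.$$

Positivity of $y_i(p)$ on $J$, together with Lemma 4.2, gives $|\nu|\le CLM^{-0.9}$. Correct selection gives $|\nu|\le y_i(p)$, and hence $y_i(p)\ge y_i/(3L^2)$, for every $i\in I$. Therefore

$$\sum_{i\in I}\big|\ln(y_i(p)/y_i)\big|\le CL^5M^{-0.9}\sum_{i\in I}1/y_i\le M^{0.2}.$$

So (4.5) again holds strictly, and it persists down to $q=(1-\epsilon)q^*$.

At this value, (4.6) applies to $j_0$, since $s_{j_0}=\eta_{j_0}/q^*=o(1)$. It gives $|r_{j_0}(p)|>1$, that is, $|\nu|>1$. This contradicts the bound on $\nu$. Hence $p^*\ge(1-\epsilon)q^*$ with probability at least $1-2\epsilon-o(1)$. Letting $\epsilon\to0$ proves (4.3), and Lemma 4.1 gives the first assertion. Q.E.D.

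## 5. Conclusions

Under (H1) and (H2), the selection made by Pólya's algorithm settles only when $p$ has order $N^{3/2}$, although the smallest noncritical slack has order $1/N$. The critical residuals are displaced by about $p^{-1}\ln y_i$, and $T$ amplifies this displacement by a factor of order $\sqrt N$. The rescaled equations reduce the displacement to order $p^{-3}$ for most critical equations. An exponent below $M$ then decides all but polylogarithmically many equations, and polylogarithmically many factorizations reach that exponent.

The results have several limits. Theorem 4.3 locates the last incorrect selection and does not exclude an accidental correct one at a smaller exponent. Theorem 3.7 concerns the modified equations of Section 2 and does not establish convergence of the particular iterations in [5]. Both theorems are asymptotic, assume exact arithmetic, and use the rotation invariance of the Gaussian distribution. The powers of $\log M$ have not been optimized, and no numerical tests are reported.
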